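# LTLf Synthesis on Monotone Agent Programs with Unbounded Picks and Recursive Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesis for Golog programs with LTLf goals is known to be decidable if the logic is C², the action theory is acyclic, and all actions are ground. Such an agent can neither choose among unboundedly many objects nor propagate an effect recursively, and in general either ability causes undecidability. We show that both can be added to any acyclic C² theory if they are used monotonically. Facts created by the agent's picks or by recursion must occur only positively, and may be deleted only by nested resets. Facts picked by the environment must be write-once, available at all times, and negative in the goal. Picks must be repeatable and the goal next-free. For this class, we decide whether a policy exists for all finite numbers of objects at once, although the winning worlds need not be first-order definable. The key result is that a winning environment has a certificate whose number of states is bounded independently of the number of objects. We also show that each of four relaxations of the class is undecidable.

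## 1 Introduction

Agents often work through collections of objects whose size is unknown when their program is written. A service robot, for instance, may have to collect the dishes that guests leave anywhere in a building. It must find its way from room to room and handle the dishes one by one, while new ones keep appearing. Its designer would like to establish once that this can be done in every building and for every number of dishes.

Golog (Levesque et al. 1997) is made for such descriptions, since it combines first-order action theories with a *pick* operator that chooses an object. Hofmann and Claßen (2025) formulated LTLf synthesis for Golog against an environment that may act at any time. They proved it decidable if (1) the logic is C², the two-variable fragment with counting, (2) the effects are acyclic, and (3) all actions are ground. As they point out, removing any one restriction gives an undecidable problem.

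The last two restrictions exclude our robot. Picks must be expanded over a fixed list of names, so every instance size is a separate problem, and the reported experiments time out with three dishes or three boxes. The underlying method has a more basic limitation, because it divides the worlds into finitely many first-order definable types. The robot's success depends on whether the building is connected, which no such division captures.

We lift restrictions (2) and (3) together for *monotone* problems. These extend an arbitrary acyclic theory and ground program by two kinds of fluents.

- *Progress fluents* are set by the agent's picks and by effects that may be non-local and recursive. They may occur only positively, in effect conditions, in guards of agent actions, and in the goal. They are deleted only by resets, which must be nested.
- *Event fluents* are set by the environment's picks. Events cannot be switched off or undone. They may occur arbitrarily in tests, but only negatively in the goal.

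All picks occur in a loop, the goal has no next operator, and the new fluents hold of finitely but unboundedly many objects. As in the work of Hofmann and Claßen, the agent observes the world fully.

Our main result is that synthesis is decidable for monotone problems (Theorem 2). The state space grows without bound, so we bound the environment's counterstrategy instead. If the environment can win, it can also win after conceding as much progress as it can afford. Such a strategy needs only boundedly many states (Theorem 1), so its existence is a C² satisfiability question.

For a fixed problem, the same certificates decide the winner in a given finite world in coNP, and in polynomial time if there are no events (Theorem 3). Four relaxations of the class are undecidable (Theorem 4). In particular, a single unrepeatable pick is harder than arbitrarily many repeatable ones.

Section 2 reviews related work and Section 3 recalls the framework. Section 4 develops the method and its limits, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendix.

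## 2 Related Work

Golog verification is decidable for ground programs over local-effect theories (Claßen et al. 2014) and over acyclic or flat theories (Zarrieß and Claßen 2016), all in C². The closest work is that of Hofmann and Claßen (2025), whose synthesis problem we adopt. Bounded theories (De Giacomo, Lespérance, and Patrizi 2016) admit unrestricted action arguments but bound the number of facts in each situation. All of these results use finite abstractions. To our knowledge, no earlier decidable class for Golog synthesis lets both players accumulate unboundedly many individually picked facts.

Outside Golog, first-order safety games are undecidable even with monadic predicates when both players choose relations (Seidl, Müller, and Finkbeiner 2020). Bérard et al. (2020) study parameterized asynchronous synthesis for first-order logic without order. It is undecidable when the players share unboundedly many processes, and decidable when the environment accesses only boundedly many. Winkler (2025) gives solvable cases of first-order LTLf synthesis whose state is a fixed tuple of data variables.

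Our proof draws on known ideas. Delete-free reachability is a Datalog fixed point (see Helmert 2009), so a closed set of facts certifies non-reachability. We also use progress measures (Jurdziński 2000), the representation of downward-closed sets by maximal elements (De Wulf et al. 2006), and trees pruned by comparison with ancestors (Karp and Miller 1969). Simple counterstrategies against a resource-accumulating player also appear in energy games (Chatterjee et al. 2010). Monotonicity alone does not make games decidable (Abdulla, Bouajjani, and d'Orso 2008). What is new here is a bound on certificates that holds uniformly over all worlds, in the presence of resets and events.

## 3 Preliminaries

### 3.1 The Logic ES

We use the C² fragment of the logic ES (Lakemeyer and Levesque 2011). Fluents have at most two arguments, and distinct standard names denote distinct objects. A *formula* is built from fluents, equality and names, using counting quantifiers and only the variables $x,y$. A *world* assigns a *state*, that is, an interpretation of the fluents, to each finite action sequence.

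A formula is *positive* (*negative*) in a fluent if every occurrence lies under an even (odd) number of negations, where $\exists^{\le m}$ counts as a negation. Such a formula stays true when the fluent grows (shrinks). A fluent is *rigid* if no action affects it.

A program that handles objects one at a time needs their number to be finite. We therefore fix a rigid unary fluent $\mathit{Item}$ and consider three classes of worlds:

- $\mathcal W_{\rm std}$: quantifiers range over all standard names, as usual in ES, and there are finitely many items.
- $\mathcal W_{\rm fin}$: quantifiers range over a finite set of names that includes those in the input.
- $\mathcal W_{\rm for}$: the worlds of $\mathcal W_{\rm fin}$ in which a designated rigid fluent is the parent relation of a forest. This class lets an initial theory assert connectivity.

**Fact 1.** *For each class, it is decidable whether a C² sentence, possibly with additional predicates, holds in an expansion of the initial state of some world in the class.*

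For $\mathcal W_{\rm fin}$, this is finite satisfiability of C² (Pratt-Hartmann 2005). For $\mathcal W_{\rm for}$, it is finite satisfiability of C² with one unranked forest (Charatonik et al. 2018). For $\mathcal W_{\rm std}$, it is satisfiability of C² with the quantifiers "finitely many" and "infinitely many" (Benedikt, Kostylev, and Tan 2020), followed by passing to a countable elementary substructure. Names are encoded by disjoint singleton predicates.

### 3.2 Basic Action Theories

A basic action theory $\mathcal D$ consists of a finite set $\mathcal D_0$ of sentences about the initial state and a successor state axiom for each fluent. For a ground action $\alpha$, this axiom reads
$$\Box[\alpha]F(\vec x)\equiv\gamma^+\vee F(\vec x)\wedge\neg\gamma^- .$$
Each $\gamma^\pm$ is a disjunction of conjunctions $\varepsilon\wedge\kappa$, where the *effect descriptor* $\varepsilon(\vec x)$ is a formula and the *context condition* $\kappa$ is a sentence. The theory is *acyclic* if the graph linking each fluent to the fluents in its effect descriptors has no cycle. We need one consequence of acyclicity, due to Zarrieß and Claßen (2016).

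**Lemma 1.** *For an acyclic theory with finitely many ground actions, there is a computable bound, independent of the world, on the number of states reachable by these actions.*

### 3.3 Golog Programs

Programs are built from actions and tests $\phi?$ by sequence, choice ($\mid$), interleaving ($\parallel$), iteration (${}^*$) and pick. The program $\pi x.\delta$ is the choice among the instances of $\delta$ for all objects. Like Hofmann and Claßen, we assume that programs are *situation-determined*: in each world, the executed actions determine the remaining program.

A pick-free program has a finite *characteristic graph* (Claßen and Lakemeyer 2008), whose nodes are the remaining programs $\rho$. An edge $\rho\xrightarrow{\alpha:\psi}\rho'$ can be taken when its guard $\psi$ holds, and $\rho$ is final when its termination condition holds. The termination condition is $\bot$ for an action, $\phi$ for $\phi?$, and $\top$ for an iteration. Choice combines termination conditions by disjunction, and sequence and interleaving by conjunction. A guard is the conjunction of the termination conditions of the subprograms that the edge skips.

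### 3.4 LTLf

Goals are LTLf formulas (De Giacomo and Vardi 2013) whose atoms are sentences $\phi$. They are evaluated on the $n+1$ states of a trace with $n$ actions. A goal is *next-free* if it follows the grammar
$$\Phi::=\phi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\Phi\,\mathcal U\,\Phi\mid\Phi\,\mathcal R\,\Phi .$$
We write $\mathcal F\Phi$ for $\top\,\mathcal U\,\Phi$ and $\mathcal G\Phi$ for $\bot\,\mathcal R\,\Phi$.

Let $\Theta$ be the set of atoms of $\Phi$. Treating them as propositions, take the minimal deterministic automaton for $\Phi$ over the alphabet $2^\Theta$, with initial state $d_0$ and transitions $d\cdot a$. Write $d\le d'$ if every word accepted from $d$ is accepted from $d'$.

**Lemma 2.** *For a next-free goal:*

1. *if $d\le d'$ and $a\subseteq a'$, then $d\cdot a\le d'\cdot a'$;*
2. *$d\cdot a\cdot a=d\cdot a$;*
3. *if $d\le d'$ and $d$ is accepting, then so is $d'$.*

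## 4 Approach

Each action is either *controllable* or belongs to the *environment*. We use the notion of policy of Hofmann and Claßen (2025).

**Definition 1 (Policy).** A *policy* assigns a set of executable actions to each world and each configuration that it can reach there. The set contains all executable environment actions and may be empty only if the configuration is final. The environment selects the next action from the set. A *stop* is a final configuration whose set contains no controllable action.

**Definition 2 (Synthesis Problem).** Given a theory $\mathcal D$, a program, a goal $\Phi$ and a class $\mathcal W$, a *solution* is a policy with two properties in every $w\in\mathcal W$ that satisfies $\mathcal D$. The trace leading to each reachable stop satisfies $\Phi$, and every infinite run passes through infinitely many stops.

### 4.1 Monotone Programs

**Definition 3 (Monotone Theory).** The fluents are divided into *base*, *progress* and *event* fluents. The initial theory $\mathcal D_0$ mentions only base fluents, which include $\mathit{Item}$. All other fluents are initially empty. Each progress fluent has a *level* in $\{0,\dots,k\}$.

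There are finitely many ground actions, finitely many controllable *pick actions* $A(\vec x)$ with $\vec x$ among $x,y$, and an environment action $e_E(\vec x)$, called an *event*, for each event fluent $E$. Their only effects are the following.

1. Ground actions change the base fluents according to an acyclic theory that mentions base fluents only.
2. Each ground or pick action has finitely many *add rules* $\varepsilon\Rightarrow P(\vec v)$. Here $P$ is a progress fluent, $\vec v$ is a tuple over $x,y$, and $\varepsilon$ is a formula positive in all progress fluents. The action adds $P(\vec v)$ for every assignment of $x,y$ that agrees with its arguments, maps $\vec v$ to items, and currently satisfies $\varepsilon$.
3. A ground action may *reset* a level $l\ge1$. It then empties all progress fluents of level at least $l$, and has no add rules for them.
4. The event $e_E(\vec x)$ adds $E(\vec x)$.

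These effects can be written as successor state axioms. Add rules may depend on progress fluents of any level, so the dependency graph may contain arbitrary cycles among them.

**Definition 4 (Monotone Problem).** A synthesis problem is *monotone* if its theory is monotone, its program has the form
$$\delta\ \parallel\ \big(\pi\vec x.\,\phi_1?;A_1(\vec x)\ \mid\ \cdots\ \mid\ \pi\vec x.\,\phi_m?;A_m(\vec x)\big)^*,$$
where the $A_i$ are the pick actions and events, and the following hold.

1. The program $\delta$ is pick-free and uses the ground actions. A test in $\delta$ that mentions progress fluents is positive in them and occurs in a subprogram $\phi?;\alpha$ with $\alpha$ controllable.
2. The guard $\phi_i$ of a pick action is positive in the progress fluents.
3. The guard of $e_E$ is $\theta_E(\vec x)\wedge\neg E(\vec x)$ or, for a *keyed* event, $\theta_E(x,y)\wedge\neg\exists y.E(x,y)$. The formula $\theta_E$ mentions only rigid base fluents and holds only of items.
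4. The goal is next-free. Its atoms are positive in the progress fluents and negative in the event fluents.

Intuitively, progress never hurts the agent, and the environment may produce an event whenever it likes. The program $\delta$ can switch the agent's picks on and off through base fluents in their guards, but a pick cannot switch itself off.

The termination condition of $\phi?;\alpha$ is equivalent to $\bot$. Hence, in the characteristic graph of $\delta$, guards of controllable edges are positive in the progress fluents. Guards of environment edges and termination conditions do not depend on them.

The problem of Hofmann and Claßen is the case over $\mathcal W_{\rm std}$ with only base fluents and ground actions. To remove their next operator, add a nullary base fluent $T$ that every action toggles through context conditions, and replace $\mathcal X\Psi$ by
$$\big(T\wedge(T\,\mathcal U\,(\neg T\wedge\Psi))\big)\vee\big(\neg T\wedge(\neg T\,\mathcal U\,(T\wedge\Psi))\big).$$

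### 4.2 Game Arena

Fix a monotone problem and a world with finitely many items. We consider states $(B,X,Y)$ with three components:

- $B$ is an interpretation of the base fluents reachable by ground actions.
- $X$ is any set of progress facts about items.
- $Y$ is any *admissible* set of event facts. This means that each $E$-fact satisfies $\theta_E$, and a keyed $E$ relates each $x$ to at most one $y$.

Let $\ell(B,X,Y)\subseteq\Theta$ be the set of goal atoms true in the state.

**Definition 5 (Game Arena).** A *position* is a tuple $s=(\rho,B,d,X,Y)$, where $\rho$ is a node of the characteristic graph of $\delta$, and $d$ is an automaton state with $d\cdot\ell(B,X,Y)=d$. Its *control* is $(\rho,B,d)$. It is *final* if the termination condition of $\rho$ holds. The initial position is $(\delta,B_0,d_0\cdot\ell(B_0,\emptyset,\emptyset),\emptyset,\emptyset)$, where $B_0$ is the initial base state.

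A *transition* $t$ at $s$ is an edge leaving $\rho$ (a *ground* transition), an instance of a pick action, or an instance of an event, whose guard holds. If it produces $\rho'$ and $(B',X',Y')$, it leads to
$$s\cdot t=(\rho',B',d\cdot\ell(B',X',Y'),X',Y').$$

In each step, the agent chooses an *option* and the environment chooses a *reply*, which is executed.

- The agent may *offer* a controllable transition. The replies are this transition and all environment transitions.
- The agent may *wait* if $s$ is final and $d$ is accepting, or if $s$ is not final and has an environment transition. The replies are the environment transitions.

A step is a *checkpoint* if the agent waits at a final position and the reply is ground. The agent loses if it has no option and wins if its option has no reply. It wins an infinite play iff the play has infinitely many checkpoints.

By Lemma 2(2), the initial position and all $s\cdot t$ are positions. The arena deliberately includes positions that no run reaches.

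**Proposition 1.** *A monotone problem has a solution over $\mathcal W$ iff the agent wins from the initial position in every $w\in\mathcal W$ that satisfies $\mathcal D$.*

Each arena is finite, but its size may be exponential in the number of items. The number of *controls*, however, has a computable bound $Q$ that is independent of the world, by Lemma 1.

We order positions by
$$(\rho,B,d,X,Y)\le(\rho',B',d',X',Y')\iff\rho=\rho',\ B=B',\ d\le d',\ X\subseteq X',\ Y\subseteq Y'.$$
Larger positions are better for the agent. This is true even of additional events, because an event that has already happened is one that the environment can no longer time.

**Lemma 3.** *Let $s\le s'$.*

1. *If their event facts differ, some event $t$ at $s$ satisfies $s\cdot t\le s'$.*
2. *Otherwise, both are final or neither is, they have the same environment transitions, every option at $s$ is an option at $s'$, and $s\cdot t\le s'\cdot t$ for every transition $t$ at $s$.*

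### 4.3 Certificates

A *measure* is a map $r$ from positions to $\mathbb N\cup\{\infty\}$ with the following property. If $r(s)<\infty$, every option at $s$ has a reply $t$ with $r(s\cdot t)\le r(s)$, and the inequality is strict if the step is a checkpoint. The pointwise minimum of all measures is again a measure, which we call $\operatorname{rank}$.

For a set $R$ of pairs of a position and a natural number, let
$$\hat R(s)=\min\{n\mid(c,n)\in R,\ s\le c\},\qquad\min\emptyset=\infty .$$

**Lemma 4.**

1. *The agent has no winning strategy from $s$ iff $\operatorname{rank}(s)<\infty$.*
2. *Suppose that for each $(c,n)\in R$, every option at $c$ has a reply $t$ with $\hat R(c\cdot t)\le n$, strictly for a checkpoint. Then $\hat R$ is a measure.*
3. *If $s\le s'$, then $\operatorname{rank}(s)\le\operatorname{rank}(s')$.*

A position may have unboundedly many picks, so we cover all of them with one position. A *saturation* of $(\rho,B,d,X,Y)$ is a position $(\rho,B,d\cdot\ell(B,X',Y),X',Y)$ such that $X\subseteq X'$ and no pick enabled in $(B,X',Y)$ adds a fact outside $X'$.

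**Definition 6 (Certificate).** A finite set $R$ is a *certificate for $s$* if $\hat R(s)<\infty$ and every $(c,n)\in R$ satisfies both conditions below.

- **(C1)** Some environment transition $t$ at $c$ has $\hat R(c\cdot t)\le n$, or $\hat R$ is at most $n$ on all controllable ground successors of $c$ and on some saturation of $c$.
- **(C2)** If waiting is an option at $c$, some environment transition $t$ has $\hat R(c\cdot t)\le n$, strictly if $c$ is final and $t$ is ground.

Let $g$ be the number of edges of the characteristic graph, and put
$$K=(g+2)^{(Q+1)^{k+1}}.$$

**Theorem 1.** *For a monotone problem and any world with finitely many items, the agent has no winning strategy from $s$ iff there is a certificate for $s$ with at most $K$ elements.*

The idea is easiest to see without resets. Before it replies, the environment enlarges the position as far as it can while keeping the control and the rank. Suppose the play later returns to that control. Facts have only been added and the rank has not increased, so by maximality nothing was added at all. The environment can therefore reuse its earlier replies. With nested resets, it enlarges the levels in lexicographic order.

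### 4.4 Synthesis

A certificate consists of boundedly many states, however large they are. It can therefore be described with boundedly many copies of the fluents.

**Lemma 5.** *From a monotone problem, one can compute a C² sentence $\Lambda$ with the following property. In a world satisfying $\mathcal D$ with finitely many items, the agent has no winning strategy from the initial position iff some expansion of the initial state satisfies $\Lambda$.*

**Theorem 2.** *For each of $\mathcal W_{\rm std}$, $\mathcal W_{\rm fin}$ and $\mathcal W_{\rm for}$, it is decidable whether a monotone problem has a solution. If it has one, then following a positional winning strategy in the arena of the actual world is a solution.*

The decision is made once, for all numbers of objects. Certificates can also spare the agent the exponential arena of the world in which it runs.

**Theorem 3.** *Fix a monotone problem, and let the input be the initial state of a finite world together with a position.*

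1. *Deciding whether the agent wins from this position is in coNP. It is in polynomial time if there are no event fluents.*
2. *If there are no resets, some positional strategy that wins from all winning positions is computable in polynomial time with an oracle for (1).*

### 4.5 Undecidable Extensions

**Theorem 4.** *Over $\mathcal W_{\rm fin}$, the existence of a solution becomes undecidable under each of the following relaxations of monotone problems:*

1. *two progress fluents can each be emptied without emptying the other;*
2. *the program may begin with one pick action outside the loop;*
3. *the goal may be negative in progress fluents;*
4. *event guards may test nullary base fluents that are not rigid.*

By (1), any two resets whose sets of fluents are incomparable suffice for undecidability. By (4), decidability depends on the environment's freedom to produce events at any time.

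## 5 Example: Dishwasher Robot

We adapt the dishwasher domain of Hofmann and Claßen to an unknown building with arbitrarily many dishes. A single-valued location that picks overwrite is not monotone. We therefore record the set of rooms to which the robot has found a route.

**Initial situation:** $\mathit{Dish}$, $\mathit{Room}$ and $\mathit{Door}$ are rigid. Dishes and rooms are items, doors connect rooms, and $\mathit{kitchen}$ is a room.

**Fluents:** $\mathit{Locked}$ is a base fluent and $\mathit{Placed}$ is a keyed event fluent. The progress fluent $\mathit{Washed}$ has level 0, while $\mathit{Route}$ and $\mathit{OnRobot}$ have level 1.

**Picks and events:**

| Action | Guard | Adds |
|---|---|---|
| $\mathit{explore}(y)$ | $\neg\mathit{Locked}(y)\wedge(y=\mathit{kitchen}\vee\exists x.\mathit{Route}(x)\wedge\mathit{Door}(x,y))$ | $\mathit{Route}(y)$ |
| $\mathit{load}(x)$ | $\exists y.\mathit{Placed}(x,y)\wedge\mathit{Route}(y)$ | $\mathit{OnRobot}(x)$ |
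| $e_{\mathit{Placed}}(x,y)$ | $\mathit{Dish}(x)\wedge\mathit{Room}(y)\wedge\neg\exists y.\mathit{Placed}(x,y)$ | $\mathit{Placed}(x,y)$ |

**Program:** $\delta=(\mathit{unlock};\mathit{unload};\mathit{lock})^*$. The agent's action $\mathit{unlock}$ opens all rooms, and the environment's action $\mathit{lock}$ closes them. The agent's action $\mathit{unload}$ has the rule $\mathit{OnRobot}(x)\Rightarrow\mathit{Washed}(x)$ and resets level 1.

**Specification:** $\mathcal F\mathcal G\,\forall x,y.\ \mathit{Placed}(x,y)\supset\mathit{Washed}(x)$.

**Result:** If every room is reachable from the kitchen, each round can wash all dishes placed before it began. There are finitely many dishes, so the agent wins. If some room is unreachable and there is a dish, the environment wins by placing the dish there.

Reachability is not first-order definable over finite structures, so no finite set of first-order types determines the winner. Over $\mathcal W_{\rm for}$, the initial theory can require every room other than the kitchen to have a parent room with a door to it. The problem then has a solution.

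## 6 Conclusion

We have shown that LTLf synthesis for C² Golog programs remains decidable with unbounded picks by both players and with recursive effects, provided the problem is monotone and the number of items is finite. The proof bounds the environment's certificates in a setting where the state space itself has no uniform bound.

The bound $K$ is large, and we have neither determined the exact complexity nor implemented the method. Since every certificate is sound, an implementation could search for small ones first. It also remains open which non-monotone uses of picks, such as reversible movement, can be added.

## A Proofs

### Proof of Lemma 1

We use induction along the dependency graph. Suppose the fluents in the effect descriptors of $F$ take at most $m$ joint values, and $F$ has $h$ descriptors over all ground actions. The descriptors then define at most $hm$ relations. Context conditions only select which descriptors apply. Every reachable extension of $F$ is therefore a Boolean combination of these relations and its initial extension. There are at most $2^{2^{hm+1}}$ such combinations. ∎

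### Proof of Lemma 2

By induction on a next-free $\Phi$, enlarging letters preserves satisfaction, and repeating a letter does not change the truth value. Every state of the minimal automaton is reached by some word $u$ and is determined by the words accepted from it.

For (1), suppose $v$ is accepted from $d\cdot a$. Then $av$ is accepted from $d'$, and hence so is $a'v$. For (2), $uav$ is accepted iff $uaav$ is. For (3), consider the empty word. ∎

### Proof of Proposition 1

The pick loop is always final and returns to itself after each action. Runs of the program therefore correspond to paths from the initial position. By situation-determinedness, an action determines the next position on such a path. The component $d$ is accepting iff the trace so far satisfies $\Phi$.

Wherever a solution selects several controllable actions, we may keep just one. This removes runs and leaves the stops on the remaining runs unchanged. Selecting one controllable action is an offer. Selecting none is permitted at a non-final configuration iff an environment action is executable. At a final configuration it creates a stop, where $\Phi$ must hold. These are exactly the conditions for waiting.

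Each event adds a new fact about items and is never undone, so every run has finitely many events. Hence an infinite run has infinitely many stops iff it has infinitely many checkpoints. Finally, policies take the world as an argument, so winning strategies for the individual worlds combine into one policy. ∎

### Proof of Lemma 3

Let $s=(\rho,B,d,X,Y)$ and $s'=(\rho,B,d',X',Y')$.

(1) Choose $f\in Y'\setminus Y$. Since $Y'$ is admissible and contains $Y$, the event adding $f$ is enabled at $s$, whether or not it is keyed. Goal atoms are negative in event fluents, so
$$d\cdot\ell(B,X,Y\cup\{f\})\le d\cdot\ell(B,X,Y)=d\le d'.$$
Thus the event leads to a position below $s'$.

(2) Here $Y=Y'$. Finality and environment guards do not depend on progress facts, and controllable guards are positive in them. Together with Lemma 2(3), this gives the first three claims.

A transition produces the same node, base state and event facts at both positions. It preserves the inclusion of progress facts, because add rules are positive and a reset empties the same fluents. The new letters are therefore ordered by inclusion, and Lemma 2(1) applies. ∎

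### Proof of Lemma 4

(1) If $\operatorname{rank}(s)<\infty$, the environment can answer every option without increasing the rank, and decrease it at every checkpoint. The agent then loses.

Conversely, let $W_0$ contain all positions. Let $W_{n+1}$ contain those from which the agent can force, in finitely many steps, either a finite win or a checkpoint leading into $W_n$. This sequence decreases and stabilizes, and the agent wins from its limit. Put $r(s)=n$ on $W_n\setminus W_{n+1}$ and $r(s)=\infty$ on the limit.

Suppose some option at a position $s$ with $r(s)=n$ had no reply as required of a measure. Then all its checkpoint replies would lead into $W_n$, and all its other replies into $W_{n+1}$. This would give $s\in W_{n+1}$. So $r$ is a measure, and it is finite wherever the agent does not win.

(2) Let $\hat R(s)=n<\infty$, and choose $(c,n)\in R$ with $s\le c$. If the event facts differ, answer every option with the event $t$ of Lemma 3(1). This is not a checkpoint, and $s\cdot t\le c$ gives $\hat R(s\cdot t)\le n$.

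Otherwise, an option at $s$ is also an option at $c$. Let $t$ be the reply given at $c$. By Lemma 3(2), it is a reply at $s$, it is a checkpoint at $s$ iff it is one at $c$, and $s\cdot t\le c\cdot t$. Hence $\hat R(s\cdot t)\le\hat R(c\cdot t)$, which gives the required inequality.

(3) Apply (2) to the set $R$ of all pairs $(c,\operatorname{rank}(c))$ with finite rank. Then $\hat R$ is a measure with $\hat R\le\operatorname{rank}$, so $\hat R=\operatorname{rank}$. By its definition, $\hat R$ is monotone. ∎

### Proof of Theorem 1

**⇐:** Let $R$ be a certificate for $s$ and let $(c,n)\in R$. We check the hypothesis of Lemma 4(2). Condition (C2) answers waiting. The first alternative of (C1) answers all offers, and the second answers ground offers.

It remains to consider a pick $t$ under the second alternative. Let $c'$ be the saturation, with progress facts $X'$. By positivity, $t$ is still enabled with $X'$, and everything it adds at $c$ it also adds there. So the progress facts of $c\cdot t$ lie in $X'$. Lemma 2(1) gives $c\cdot t\le c'$, and therefore $\hat R(c\cdot t)\le n$.

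Thus $\hat R$ is a measure that is finite at $s$, and Lemma 4(1) applies.

**⇒:** Assume $\operatorname{rank}(s)<\infty$.

*Step 1: Each position needs few witnesses.* Let $\operatorname{rank}(c)=n<\infty$. We show that $(c,n)$ satisfies (C1) and (C2) with $\operatorname{rank}$ in place of $\hat R$. Condition (C2) holds because $\operatorname{rank}$ is a measure.

For (C1), suppose no environment successor of $c$ has rank at most $n$. By Lemmas 3(2) and 4(3), the same is true of every $c'\ge c$ with the same event facts. If such a $c'$ has rank at most $n$, then each offer at $c'$ must be answered by the offered transition. So all controllable successors of $c'$ have rank at most $n$. In particular, this covers the controllable ground successors of $c$.

Now execute picks from $c$ for as long as one of them adds a new fact. This ends, because there are finitely many items. Each pick enlarges the letter from some $a$ to some $a'$, so the current automaton state $d$ satisfies $d=d\cdot a\le d\cdot a'$. We obtain a chain $c=c_0\le\dots\le c_m$ with constant event facts, and by induction all its members have rank at most $n$.

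The progress facts of $c_m$ define a saturation of $c$. Let $d_c$ and $d_m$ be the automaton states of $c$ and $c_m$, and let $a_m$ be the letter of $c_m$. Then $d_c\cdot a_m\le d_m\cdot a_m=d_m$. So the saturation lies below $c_m$ and has rank at most $n$.

Hence (C1) and (C2) at $c$ are witnessed by at most $g+2$ positions, each of rank at most $n$.

*Step 2: A tree of maximal positions.* For a position $c$, let $Z_0(c)$ be its event facts together with its progress facts of level 0. For $1\le i\le k$, let $Z_i(c)$ be its progress facts of level $i$.

We build a tree in which each node $v$ has a position $s_v$ and a level in $\{1,\dots,k+1\}$. The root has position $s$ and level $k+1$. A node $v$ is *closed* if it has a proper ancestor $u$ such that

- $s_u$ and $s_v$ have the same control,
- $u$ and $v$ have the same level $l$, and
- all nodes between them have level at least $l$.

Closed nodes get no children. All other nodes are *open*.

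For an open node $v$, consider the positions $c\ge s_v$ that have the same control and the same rank as $s_v$. Let $c_v$ be one of them for which $(|Z_0(c)|,\dots,|Z_k(c)|)$ is lexicographically largest. The children of $v$ carry the witnesses for $c_v$ from Step 1. A child has level $l$ if it results from an action that resets level $l$, and level $k+1$ otherwise. Ranks do not increase along a branch.

*Step 3: The tree is small.* Consider a path of open nodes, all of level at least $l$. Its nodes of level $l$ have pairwise distinct controls, so there are at most $Q$ of them. They cut the path into at most $Q+1$ pieces, whose levels exceed $l$. By downward induction on $l$, starting with the empty path for $l=k+2$, the path has at most $(Q+1)^{k+2-l}-1$ nodes.

So every branch has fewer than $(Q+1)^{k+1}$ open nodes. Each node has at most $g+2$ children, so there are at most $K$ open nodes.

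*Step 4: Closed nodes are covered.* Let $v$ be closed, with $u$ and $l$ as above. No level below $l$ is reset between $u$ and $v$, and passing from a node's position to its maximal position only adds facts. Therefore
$$Z_i(s_u)\subseteq Z_i(c_u)\subseteq Z_i(s_v)\qquad(i<l).$$
If $l\le k$, then both $s_u$ and $s_v$ result directly from a reset of level $l$, so
$$Z_i(s_u)=Z_i(s_v)=\emptyset\qquad(l\le i\le k).$$

Thus $s_u\le s_v$, and Lemma 4(3) gives $\operatorname{rank}(s_u)\le\operatorname{rank}(s_v)$. Since ranks do not increase along a branch, the two ranks are equal. So $s_v$ was a candidate when $c_u$ was chosen.

If some inclusion $Z_i(c_u)\subseteq Z_i(s_v)$ with $i<l$ were strict, the least such $i$ would make $s_v$ lexicographically larger than $c_u$. Hence all these inclusions are equalities. The remaining levels of $s_v$ are empty, so $s_v\le c_u$. Moreover, $\operatorname{rank}(c_u)=\operatorname{rank}(s_v)$.

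*Step 5: The certificate.* Let $R=\{(c_v,\operatorname{rank}(c_v))\mid v\text{ open}\}$. Every node $v$ satisfies $\hat R(s_v)\le\operatorname{rank}(s_v)$. For open nodes this follows from the choice of $c_v$, and for closed nodes from Step 4. The witnesses of Step 1 therefore establish (C1) and (C2) for $R$, and $\hat R(s)<\infty$. ∎

### Proof of Lemma 5

We express that the initial position has a certificate with at most $K$ elements. Only the relative order of its numbers matters. So $\Lambda$ is a finite disjunction over all $m\le K$ and all choices of $\rho_i$, $d_i$ and $n_i<m$ for $1\le i\le m$.

For each $i$, fresh copies of the non-rigid fluents describe the state of $c_i=(\rho_i,B_i,d_i,X_i,Y_i)$. We use one further copy for each edge leaving $\rho_i$, two for event successors, and one for a saturation. The following are C² sentences over these copies.

- *Conditions on letters.* Any condition on the letter $\ell$ of a copy is a Boolean combination of the sentences in $\Theta$, written in that copy.
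- *Well-formedness.* The facts in $X_i$ concern items, $Y_i$ is admissible, and $d_i\cdot\ell(B_i,X_i,Y_i)=d_i$.
- *Available options.* That an edge is enabled, that $c_i$ is final, or that waiting is an option is a Boolean combination of edge guards, a termination condition, and existential closures of event guards.
- *Ground successors.* The successor state axioms define the copy for an edge from copy $i$.
- *Event successors.* A copy is an event successor iff it is admissible and differs from copy $i$ by exactly one new event fact. A binary relation has exactly one pair iff both of its projections are singletons.
- *Saturations.* The copy has the same base and event facts as copy $i$. Its progress facts concern items and include $X_i$. For every pick action with guard $\phi$ and each of its rules $\varepsilon\Rightarrow P(\vec v)$, it satisfies $\forall x,y.\ \phi\wedge\varepsilon\wedge\mathit{Item}(\vec v)\supset P(\vec v)$, where $\mathit{Item}(\vec v)$ says that all of $\vec v$ are items.
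- *Comparisons.* A successor, a saturation or the initial position lies below $c_j$ iff the nodes agree, the base fluents coincide, the other fluents are included, and its letter leads to an automaton state below $d_j$.

A bound $\hat R(\cdot)\le n_i$ or $\hat R(\cdot)<n_i$ is a disjunction of comparisons. Conditions (C1) and (C2) ask only for the existence of event successors and saturations, so the extra copies can serve as their witnesses. Each disjunct of $\Lambda$ states well-formedness, the definitions of the ground successors, (C1) and (C2) for every $i$, and that the initial position lies below some $c_j$.

A certificate with at most $K$ elements yields an expansion satisfying $\Lambda$. Conversely, take such an expansion and discard each $c_i$ whose base state is not reachable. Comparisons require equal base states, and successors of reachable base states are reachable. So the remaining pairs $(c_i,n_i)$ form a certificate for the initial position. Theorem 1 completes the proof. ∎

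### Proof of Theorem 2

Every initial state satisfying $\mathcal D_0$ extends, by the successor state axioms, to a world satisfying $\mathcal D$. By Proposition 1 and Lemma 5, a solution exists iff $\mathcal D_0\wedge\Lambda$ is unsatisfiable in the given class. This is decidable by Fact 1. The second claim follows from the proof of Proposition 1, because finite Büchi games have positional winning strategies. ∎

### Proof of Theorem 3

(1) The number $K$ is now a constant. So is the number of reachable base states, and they can be computed in polynomial time. A certificate can therefore be guessed and checked in polynomial time, which gives the coNP bound.

Without event fluents, enumerate the constantly many ways to choose

- the controls and numbers of the certificate,
- the alternatives and environment edges used in (C1) and (C2),
- the controllable edges claimed to be disabled, and
- the element covering the input position, each remaining required successor, and each saturation.

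Only the progress facts of the elements and of their saturations remain unknown. Environment guards, finality and waiting do not depend on them. We may drop the equation $d\cdot\ell=d$ for the elements of $R$, because Lemma 3, Lemma 4(2) and the direction ⇐ of Theorem 1 use it only for the smaller of two compared positions.

Two kinds of conditions remain. The first kind are inclusions $f\subseteq X_j$, where $X_j$ is an unknown and $f$ is a monotone, polynomial-time function of the unknowns. The second kind say that a positive guard fails, or that a letter leads to an automaton state below a given one. These stay true when the unknowns shrink. It therefore suffices to compute the least solution of the inclusions by iteration and to test the second kind of condition on it. This takes polynomial time.

(2) For given $(X,Y)$, consider the game on the at most $Q$ positions with these facts. A step that changes $(X,Y)$ ends the play, and the agent wins it iff it leads to a winning position of the full game. This small game can be built and solved in polynomial time with the oracle.

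The agent wins the small game from every position that is winning in the full game. Let it follow a positional strategy that wins the small game wherever possible, computed from $(X,Y)$ and the world alone. Without resets, $(X,Y)$ changes only finitely often, each time into a winning position. So every play eventually stays in one small game and is won there. ∎

### Proof of Theorem 4

In all four reductions, every object is an item. To implement a flowchart, we keep its program counter in nullary base fluents and use a loop $(\phi_1?;\alpha_1\mid\dots\mid\phi_m?;\alpha_m)^*$ with distinct ground actions. Every configuration of this loop is final.

**(1)** Halting of deterministic two-counter machines from zero counters is undecidable (Minsky 1967). Add a third counter that is incremented before each instruction. Then the machine either halts or has an unbounded counter.

The initial theory says that a rigid relation $S$ is an injective partial function, that rigid sets $K_1,K_2,K_3$ are disjoint and closed under $S$, and that each name $z_i$ lies in $K_i$ and has no $S$-predecessor. In a finite world, $z_i$ starts a finite simple path in $K_i$, and these paths can be arbitrarily long.

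The progress fluent $P$ marks one element on each path, initially $z_i$. Its distance from $z_i$ is the value of counter $i$. An increment consists of four actions. The first applies
$$\big(P(x)\wedge\neg K_i(x)\big)\vee\exists y.\big(P(y)\wedge K_i(y)\wedge S(y,x)\big)\ \Rightarrow\ P'(x).$$
The others empty $P$, copy $P'$ into $P$, and empty $P'$. A decrement uses $S(x,y)$ instead.

The tests "zero", "nonzero", "at the end of the path" and "not at the end" all have the positive form $\exists x.P(x)\wedge K_i(x)\wedge\theta(x)$ with $\theta$ rigid. An increment that is due at the end of a path sets a base flag $\mathit{Over}$ instead. All actions are controllable and the goal is $\mathcal F\,\mathit{Over}$. The agent wins in every finite world iff the machine does not halt.

**(2)** It is undecidable whether a finite set of tiles admits a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Let $\mathcal D_0$ say that rigid relations $H$ and $V$ are bijections, that every object carries exactly one tile, and that tiles match along $H$ and $V$.

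The program is $\pi x.\mathit{mark}(x);\ \phi?;\ \mathit{done}$. Both actions are controllable, $\mathit{mark}(x)$ adds $P(x)$, and the goal is $\top$. Define
$$\mathit{HV}(x)=\exists y.\big(V(y,x)\wedge\exists x.(H(x,y)\wedge P(x))\big),$$
define $\mathit{VH}$ symmetrically, and let
$$\phi=\exists x.\big(\mathit{HV}(x)\wedge\exists y.(y\ne x\wedge\mathit{VH}(y))\big).$$
This is a C² sentence positive in $P$.

The agent wins iff $V(H(o))\ne H(V(o))$ for some object $o$. So it loses exactly in the worlds where $H$ and $V$ commute. Such a finite world gives a doubly periodic tiling, which puts the tile of $H^iV^j(o)$ at $(i,j)$. Conversely, a doubly periodic tiling gives such a world on a torus.

**(3)** Finite satisfiability of C² with two linear orders and further binary predicates is undecidable (Charatonik and Witkowski 2016). Given a sentence $\psi$, let $\mathcal D_0$ state $\psi$ and say that $<_1$ and $<_2$ are tournaments. The program is $\alpha^*$ for an environment action $\alpha$ with the positive rules
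$$\forall y.\big(y<_ix\supset P_i(y)\big)\ \Rightarrow\ P_i(x)\qquad(i=1,2).$$
In a finite world, $P_i$ eventually holds of all objects iff $<_i$ is acyclic. An acyclic tournament is a linear order. So the goal $\mathcal G\neg\forall x.(P_1(x)\wedge P_2(x))$ has a solution iff $\psi$ has no finite model in which both relations are linear orders.

**(4)** We simulate a two-counter machine by a flowchart of environment actions. Each counter has four unary event fluents $I,I',D,D'$. Between instructions, we maintain $I=I'$ and $D=D'\subseteq I$, and the counter's value is $|I\setminus D|$. The program counter determines which event, if any, is enabled.

An increment first enables only $I$-events and proceeds when $\exists^{=1}x.(I(x)\wedge\neg I'(x))$ holds. It then enables only $I'$-events and proceeds when $I=I'$. A completed increment thus adds exactly one element to $I$. A decrement does the same with $D$ and $D'$, and also tests $D\subseteq I$. The zero test is $I\subseteq D$.

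Every completed instruction is simulated correctly, and a sufficiently large world can simulate any finite computation. All configurations are stops. So the goal $\mathcal G\neg\mathit{Halt}$ has a solution iff the machine does not halt. ∎
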